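# Samplewise Function Perturbations at Finite Sample Size: Signal, Noise, and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Giving each example its own worst-case perturbation turns kernel logistic regression into a margin-shifted problem. At fixed ridge, a larger radius is known to raise every modal gain in the weak-signal population limit, and to inflate the large-sample covariance when labels are exactly balanced. We study when these orderings hold for the estimator that is actually fitted. Consider a unit-diagonal kernel, ridge $\tau\le1$, and $n$ observations with $|\mathbb E[Y\mid X]|\le\epsilon$. If $n^{-1}+\epsilon^2\le c\,\tau^{5/2}$ for an absolute constant $c$, the exact covariance increases in every observable direction and at every radius. The resulting thresholds, $n\asymp\tau^{-5/2}$ and $\epsilon\asymp\tau^{5/4}$, are both sharp in the worst case over kernels. On a bounded radius range, the ridge may shrink as fast as a multiple of $(\log n)/n$. Modal gains increase under a weaker condition, and the common signal–noise law holds with a relative error that is uniform over the spectrum. Between the two conditions, the covariance can be predicted with vanishing relative error and still decrease with the radius in some direction.

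## 1 Introduction

Sharpness-aware minimization replaces a training loss by its worst value over nearby parameters (Foret et al., 2021). The perturbation may be shared by a batch, by a small group, or by no other example (Andriushchenko & Flammarion, 2022; Zhou et al., 2022). For the last choice, Anonymous (2026) identified an exactly solvable model. In an RKHS with unit diagonal, the logistic loss satisfies

$$\sup_{\|\nu\|_{\mathcal H}\le\delta}\ell\big(y(f+\nu)(x)\big)=\ell\big(yf(x)-\delta\big).$$

The main theorem of that paper is a common transfer law (its Theorems 2–3, proved together as Theorem A.1). One operator gives both the leading population response to a weak signal and the limiting covariance under balanced labels. Both increase with $\delta$.

Each half of this law concerns a limit. The signal statement has infinitely many observations and a vanishing signal. The covariance statement has infinitely many observations and no signal. The ridge is fixed throughout. The accompanying finite-sample bounds are absolute and, as that paper notes, do not give monotonicity. The obstacle is that a kernel can have directions of arbitrarily small variance, while the variance increase itself becomes exponentially small at large radii. We ask: *Does the exact finite-sample covariance increase with the radius? Does it still do so when the labels carry signal and the ridge is small? How many observations does this require?*

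We answer in three steps. **First**, we bound the effect of flipping or deleting a label on the nonlinear part of the fit and on its radius derivative. **Second**, we deduce relative error bounds for the gain, the covariance, and their radius derivatives. These give the transfer law and its orderings without taking any limit. **Third**, we construct normalized kernels on which the covariance order fails at the scale where our bound stops guaranteeing it. The main conclusion is that *over wide radius ranges, ordering the covariance needs more data than approximating it.*

**Contributions.** Write $\kappa=\min\{e^\delta,\tau^{-1}\}$ and $v=\kappa(n^{-1}+\epsilon^2)/\tau$. The first two results assume that $v$ and $\kappa\log(en)/(n\tau)$ are below an absolute constant.

- **A nonasymptotic transfer law.** Every modal gain, its radius derivative, and every modal variance agree with the limiting formulas to relative error $O(v)$. The constant does not depend on the kernel, mode, ridge, or radius.
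- **Exact covariance growth.** If $\sqrt\kappa\,v$ is also small, the covariance of the fitted estimator strictly increases in every observable direction. This includes the randomness of the inputs and allows nonzero signal.
- **A matching obstruction.** For large $\kappa$, the condition on $\sqrt\kappa\,v$ cannot be relaxed by more than a constant factor. Over all radii, this gives the sharp thresholds $\tau^{-5/2}$ and $\tau^{5/4}$.

## 2 Related Work

**Statistical effects of perturbation.** The closest work is Anonymous (2026). The margin reduction, the limiting multipliers, the linearized fit, and the matched logistic control used below all come from that paper. It also shows that a nonunit diagonal can break the order of the *limiting* covariance. Our counterexample has unit diagonal, and its failure comes from nonlinear fitting. For squared loss, Behdin & Mazumder (2023) compute the bias and variance of sharpness-aware iterates with a shared perturbation, and find larger variance than gradient descent in convex problems. Those iterates are affine in the responses. Xie & Huo (2026) obtain prediction rates for squared loss with perturbed kernel features.

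**Regularized estimation.** Hable (2012) proves Gaussian limits for regularized kernel methods. Self-concordance gives finite-sample risk bounds for logistic regression with small ridge (Bach, 2010; Marteau-Ferey et al., 2019). Leave-one-out expansions and Poincaré inequalities describe fluctuations of high-dimensional M-estimators (El Karoui et al., 2013; Lei et al., 2018; Louart, 2026), and we follow that line of work in studying one observation at a time. These results concern a given loss. Our question requires a relative bound on the derivative of the covariance along a family of losses.

**Probabilistic and matrix tools.** We use standard variance and concentration inequalities (Boucheron et al., 2013), the discrete Skorokhod inequality (see Privault, 2008), and the familiar device of truncating a nonlinearity and showing that the truncation is rarely active. The factor $\sqrt\kappa$ is an instance of a classical phenomenon: positivity of a symmetrized product of positive matrices is governed by square roots of condition numbers (Strang, 1962).

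## 3 The Samplewise Model at Finite Sample Size

Let $\mathcal H$ be a real separable RKHS with strongly measurable sections $K_x$ and $K(x,x)=1$. We call such a kernel normalized. The observations $(X_i,Y_i)$ are iid, with $Y_i\in\{-1,1\}$ and an arbitrary input law. Their label mean $q(x)=\mathbb E[Y\mid X=x]$ satisfies $\|q\|_\infty\le\epsilon$. Write $\ell(t)=\log(1+e^{-t})$, $\sigma(t)=(1+e^{-t})^{-1}$, and $P_n$ for the sample average. For $0<\tau\le1$ and $\delta\ge0$, the samplewise estimator is

$$\hat f_{n,\delta}=\arg\min_{f\in\mathcal H}\Big\{P_n\,\ell\big(Yf(X)-\delta\big)+\frac\tau2\|f\|_{\mathcal H}^2\Big\}.\tag{1}$$

**Exact responses.** We study its covariance and its gain in a direction $u\in\mathcal H$:

$$\Sigma_{n,\delta}=\operatorname{Cov}(\sqrt n\,\hat f_{n,\delta}),\qquad \mathcal A_{n,\delta}(u)=\frac{d}{d\lambda}\,\mathbb E_{q+\lambda u}\langle\hat f_{n,\delta},u\rangle\Big|_{\lambda=0}.$$

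Both average over inputs and labels. The gain measures the response to extra signal $u$ added to the existing label mean $q$.

**Linear references.** Put $s=\sigma(\delta)$, $p=\sigma'(\delta)$, $T=\mathbb E[K_X\otimes K_X]$, $T_n=P_n(K_X\otimes K_X)$, and $H_n=\tau I+pT_n$. Following Anonymous (2026), define

$$A_\delta(\mu)=\frac{\mu s}{\tau+\mu p},\qquad \widetilde f_{n,\delta}=sH_n^{-1}P_n(YK_X),\qquad C_{n,\delta}=s^2H_n^{-1}T_nH_n^{-1}.$$

Let $\bar C_{n,\delta}=\mathbb E\,C_{n,\delta}$. For $\mu>0$,

$$\partial_\delta A_\delta(\mu)=\frac{\mu p(\tau+\mu s^2)}{(\tau+\mu p)^2}>0.$$

Likewise $\partial_\delta\langle u,\bar C_{n,\delta}u\rangle>0$ for every observable direction, meaning every $u\notin\ker T$; see (B.1).

**Two scales.** Set

$$\kappa_\delta=\min\{e^\delta,\tau^{-1}\},\qquad v_\delta=\frac{\kappa_\delta}{\tau}\Big(\frac1n+\epsilon^2\Big),\qquad \theta_\delta=\sqrt{\kappa_\delta}\,v_\delta.\tag{2}$$

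These are nondecreasing in $\delta$. We allow a radius ceiling $D=\infty$, with $\kappa_\infty=\tau^{-1}$ and $[0,D]$ read as $[0,\infty)$. All constants $c,C,c_0,\dots$ are positive and absolute. Our standing condition, for a sufficiently small $c_0$, is

$$v_\delta\le c_0,\qquad \kappa_\delta\log(en)\le c_0\,n\tau.\tag{3}$$

## 4 What Survives at Finite Sample Size and Nonzero Signal

We treat the signal first, then the noise, and then the matched control.

**Theorem 1 (Finite-sample signal response).** *Assume (3), and let $\Delta_\delta=\hat f_{n,\delta}-\widetilde f_{n,\delta}$. For every $u\in\mathcal H$,*

$$\mathbb E\langle\Delta_\delta,u\rangle^2+\mathbb E\langle\partial_\delta\Delta_\delta,u\rangle^2\le Cv_\delta^2\,(n^{-1}+\epsilon^2)\,\langle u,\bar C_{n,\delta}u\rangle.\tag{4}$$

*If $u_\mu$ is a unit eigenvector of $T$ with eigenvalue $\mu>0$, then*

$$\left|\frac{\mathcal A_{n,\delta}(u_\mu)}{A_\delta(\mu)}-1\right|+\left|\frac{\partial_\delta\mathcal A_{n,\delta}(u_\mu)}{\partial_\delta A_\delta(\mu)}-1\right|\le Cv_\delta.\tag{5}$$

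*In particular, every modal gain has a strictly positive radius derivative.*

No lower bound on $\mu$ and no spectral gap is needed. Summing (4) over an orthonormal basis and using $\operatorname{tr}\bar C_{n,\delta}\le\tau^{-2}$ gives

$$\big(\mathbb E\|\Delta_\delta\|^2+\mathbb E\|\partial_\delta\Delta_\delta\|^2\big)^{1/2}\le C\kappa_\delta\,\tau^{-2}\,(n^{-1}+\epsilon^2)^{3/2}.$$

This single bound contains both the $\epsilon^3$ order of the weak-signal expansion and the $n^{-3/2}$ order of the balanced linearization in Anonymous (2026). The design-free constant for the latter was of order $\tau^{-4}$.

**Theorem 2 (Exact covariance growth).** *Assume (3). For every $u\in\mathcal H$,*

$$\big|\langle u,(\Sigma_{n,\delta}-\bar C_{n,\delta})u\rangle\big|\le Cv_\delta\,\langle u,\bar C_{n,\delta}u\rangle,\tag{6}$$

$$\big|\partial_\delta\langle u,(\Sigma_{n,\delta}-\bar C_{n,\delta})u\rangle\big|\le C(\theta_\delta+\theta_\delta^2)\;\partial_\delta\langle u,\bar C_{n,\delta}u\rangle.\tag{7}$$

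*In each positive mode,*

$$\left|\frac{\mu\,\langle u_\mu,\Sigma_{n,\delta}u_\mu\rangle}{A_\delta(\mu)^2}-1\right|\le Cv_\delta.\tag{8}$$

*Consequently, there is an absolute $c_1>0$ with the following property. If (3) holds at $\delta=D$ and $\theta_D\le c_1$, then $\delta\mapsto\langle u,\Sigma_{n,\delta}u\rangle$ is strictly increasing on $[0,D]$ for every $u\notin\ker T$. For $D=\infty$ it suffices that*

$$n^{-1}+\epsilon^2\le c_1\,\tau^{5/2}.\tag{9}$$

Equations (5) and (8) are the common transfer law for the fitted estimator. The limiting gains and modal variances follow on letting $n\to\infty$ and $\epsilon\to0$. For a fixed ceiling $D$, all conclusions hold once $\tau\ge Ce^{3D/2}(\epsilon^2+\log(en)/n)$. Thus a vanishing ridge requires no assumption on the spectrum.

**Why does the derivative cost an extra factor?** Here is an outline of the proof. At fixed inputs, the linear part of $\langle\hat f_{n,\delta},u\rangle$ is proportional to $\langle g,Y\rangle$ for some $g\in\mathbb R^n$. Its radius derivative is proportional to $\langle Bg,Y\rangle$, where $I\preceq B\preceq5\kappa_\delta I$. The linear variance derivative is therefore a multiple of $\langle g,Bg\rangle$. Nonlinear fitting changes each copy of $g$ by a vector of length $O(v_\delta\|g\|)$. In the norm defined by $B$, that change can have relative size $\sqrt{\kappa_\delta}\,v_\delta$.

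The main work is to obtain length $v_\delta$. The curvature at an observation fluctuates by the larger relative amount $\sqrt{v_\delta}$. That fluctuation carries the sign of the observation's own label, and Lemma A.3 shows that these signs cancel.

**Can ordinary logistic regression reproduce the fit on the same sample?** Let $\hat f^{\rm ctl}_{n,\delta}$ be the ordinary logistic fit with ridge $\tau/(4p)$, multiplied by $s/(2p)$. This is the matched control of Anonymous (2026).

**Corollary 3 (Same-sample matching).** *Under (3), for every $u\in\mathcal H$,*

$$\mathbb E\langle\hat f_{n,\delta}-\hat f^{\rm ctl}_{n,\delta},u\rangle^2\le Cv_\delta^2\,(n^{-1}+\epsilon^2)\,\langle u,\bar C_{n,\delta}u\rangle.$$

With balanced labels, the two fits therefore differ by $O(v_\delta)$ standard deviations in each direction.

## 5 Where the Covariance Order Breaks

The factor $\sqrt{\kappa_\delta}$ separating (6) from (7) is necessary.

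**Theorem 4 (Failure beyond the threshold).** *There is an absolute $C_1$ with the following property. Let $0<\tau\le1$, $0<D\le\infty$, $n\ge1$, and $0\le\epsilon\le1$ satisfy*

$$\min\{\kappa_D,\ n\tau,\ \theta_D\}\ge C_1.$$

*If $\epsilon>0$, assume also that $n\tau\ge\kappa_D\log(en)$. Then there are a normalized kernel on a finite set, a law with $\|q\|_\infty\le\epsilon$, a direction $u$, and a radius $\delta\in(0,D)$ such that*

$$\partial_\delta\langle u,\Sigma_{n,\delta}u\rangle<0.$$

The construction has two groups of inputs that share one feature. A small group loads on it strongly and a larger group loads on it weakly. Fitted values are larger in the first group, so the nonlinear correction differs between the groups. This couples the shared direction, where $B$ is large, to the contrast between the groups, where $B$ is close to the identity. A suitable mixture of the two has decreasing variance (Appendix C).

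To state the thresholds, call $(n,\epsilon)$ *ordered* if $\Sigma_{n,\delta}$ is nondecreasing in Loewner order on $[0,D]$ for every normalized kernel and every law with $\|q\|_\infty\le\epsilon$. Let $n_*(\tau,D)$ be the least integer such that $(n,0)$ is ordered for all $n\ge n_*$. Let $\epsilon_*(\tau,D)$ be the supremum of those $\epsilon\le1$ for which $(n,\epsilon)$ is ordered for all large $n$.

**Corollary 5 (Sample-size and signal thresholds).** *If $\kappa_D$ exceeds an absolute constant, then*

$$c\,\frac{\kappa_D^{3/2}}\tau\le n_*(\tau,D)\le C\,\frac{\kappa_D^{3/2}+\kappa_D\log(e/\tau)}\tau,\qquad \epsilon_*(\tau,D)\asymp\frac{\tau^{1/2}}{\kappa_D^{3/4}}.$$

*The bounds on $n_*$ match whenever $\kappa_D\ge\log^2(e/\tau)$. In particular, for all sufficiently small $\tau$,*

$$n_*(\tau,\infty)\asymp\tau^{-5/2},\qquad \epsilon_*(\tau,\infty)\asymp\tau^{5/4}.$$

**Accuracy without order.** Take balanced labels, $n=\lceil\tau^{-9/4}\rceil$, and $\tau\to0$. Condition (3) eventually holds at every radius. For every kernel, all modal gains increase, and $\Sigma_{n,\delta}$ is within a factor $1\pm O(\tau^{1/4})$ of the increasing family $\bar C_{n,\delta}$. Yet $\theta_\infty\to\infty$, so for some kernel $\Sigma_{n,\delta}$ is not increasing.

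## 6 Discussion and Conclusion

Signal amplification and covariance inflation hold for the finite-sample samplewise estimator, with nonzero signal and vanishing ridge. The gains and the size of the covariance are controlled by $v_\delta$. The order of the covariance is controlled by the larger quantity $\sqrt{\kappa_\delta}\,v_\delta$.

Some questions remain. When $\kappa_D<\log^2(e/\tau)$, our bounds on $n_*$ differ by at most a logarithm, and we prove no lower bound when $\kappa_D$ is below an absolute constant. The thresholds are worst-case statements, and the kernel in Theorem 4 depends on the parameters. We do not claim that (3) is necessary for the gains to increase. The absolute constants have not been evaluated, so the results give scalings and do not certify a particular experiment.

# Appendix

Appendix A proves one sensitivity estimate at fixed inputs. The positive results and the counterexample both rest on it.

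| Main-text result | Proof |
|---|---|
| Theorem 1: signal response | Proposition A.1; Appendices B.1 and B.2 |
| Theorem 2: covariance growth | Proposition A.1; Appendices B.2 and B.3 |
| Corollary 3: matching | Appendix B.1 |
| Theorem 4: failure of order | Proposition C.1; Appendix C.2 |
| Corollary 5: thresholds | Appendix C.2 |

## A Label sensitivity of the nonlinear fit

### A.1 Assumptions and sensitivity estimate

Let $G$ be a positive semidefinite $m\times m$ matrix with $G_{ii}\le\eta$. For $y\in\{-1,0,1\}^m$, consider

$$t=Gr,\qquad r_i=y_i\,\sigma(\delta-y_it_i).\tag{A.1}$$

A zero label deletes its site. With $G=FF^\top$ and $t=Fw$, these are the stationarity equations of the strongly convex function $\sum_{y_i\ne0}\ell(y_i(Fw)_i-\delta)+\|w\|^2/2$. The solution is therefore unique, smooth in $\delta$, and odd in $y$.

Primes denote radius derivatives. On the undeleted sites, differentiation gives $(\operatorname{diag}(1/\sigma'(\delta-y_it_i))+G)r'=y$. Hence

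$$|r_i|\le1,\qquad \|r'\|\le\sqrt m/4.\tag{A.2}$$

Define the commuting matrices

$$S=(I+pG)^{-1},\qquad L=GS,\qquad B=S+s^2L.$$

Since $p'=p(1-2s)$ and $p^2-sp'=ps^2$, we have $(sS)'=pBS$ and $(pS)'=p'S^2$.

Now let the $y_i$ be independent signs with means $q_i$, where $|q_i|\le\epsilon$. Suppose that numbers $k$, $v$, and $v_0=k\eta$ satisfy the following conditions.

- **(H1)** $1\le k\le\min\{m,e^\delta\}$ and $\|L\|\le4k$. Moreover, $e^\delta\le k^2$ or $m\eta\le k$.
- **(H2)** $\max\{v_0(1+m\epsilon^2),\,k^2\epsilon^2\}\le v\le c_0$ and $v_0\log(em)\le c_0$.

From $e^{-\delta}/4\le p\le e^{-\delta}$, $p\le1/4\le s^2$, and $S+pL=I$, we obtain

$$pk\le1,\quad \|pL\|\le1,\quad (L^2)_{ii}\le4v_0,\quad I\preceq B\preceq I+L\preceq5B,\quad \|I+L\|\le5k.\tag{A.3}$$

For $h\in\mathbb R^m$, put $g=Sh$, $U=\langle h,r\rangle$, and $V=U'/p$. Separate their linear parts:

$$U=U_0+U_1,\quad U_0=s\langle g,y\rangle,\qquad V=V_0+V_1,\quad V_0=\langle Bg,y\rangle.$$

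Then $U_0'=pV_0$ and $U_1'=pV_1$. For a sign vector $y$, define the flip and deletion differences

$$\nabla_jF=\frac{F(y)-F(y^{\,j\to-y_j})}{2y_j},\qquad \nabla_j^\circ F=\frac{F(y)-F(y^{\,j\to0})}{y_j},$$

where the superscript changes only coordinate $j$. In this appendix, expectations and $L^2$ norms refer to the labels.

**Proposition A.1 (Sensitivity of the nonlinear parts).** *Under (H1)–(H2), with $c_0$ sufficiently small,*

$$\|\nabla U_1\|_{L^2}\le Cpkv\|g\|,\qquad \|(I+L)^{-1}\nabla V_1\|_{L^2}\le Cv\|g\|,\tag{A.4}$$

$$p^{-1}\|\nabla^\circ U_1\|_{L^2}+\|\nabla^\circ V_1\|_{L^2}\le C(\sqrt v+kv)\|g\|.\tag{A.5}$$

### A.2 Inequalities for independent labels

The Efron–Stein inequality states that a square-integrable function $F$ of independent variables satisfies $\operatorname{Var}F\le\sum_j\mathbb E(F-F_j)^2$ whenever $F_j$ does not depend on variable $j$ (Boucheron et al., 2013, Theorem 3.1).

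Let $\bar y_j=y_j-q_j$, and let $\mathbb E_j$ average over $y_j$. Then $F=\mathbb E_jF+\bar y_j\nabla_jF$, and $\nabla_jF$ does not depend on $y_j$. It follows that

$$\partial_{q_j}\mathbb EF=\mathbb E\nabla_jF,\qquad \operatorname{Cov}(y_j,F)=(1-q_j^2)\,\mathbb E\nabla_jF,\qquad \operatorname{Var}F\le\mathbb E\|\nabla F\|^2.\tag{A.6}$$

We may assume $\epsilon\le1/2$, so that also $\mathbb E(\nabla_jF)^2\le\frac43\mathbb EF^2$.

An odd function has mean zero when $q=0$. Integrate the first identity in (A.6) along the means $\lambda q$, $0\le\lambda\le1$. If $F$ is odd and $\|\nabla F\|_{L^2}\le\beta$ under each of these laws, we get

$$|\mathbb EF|\le\sqrt m\,\epsilon\beta,\qquad \mathbb EF^2\le(1+m\epsilon^2)\beta^2.\tag{A.7}$$

All our gradient bounds are uniform over $|q_i|\le\epsilon$, so they can be used in (A.7).

Theorem 6.7 of Boucheron et al. (2013) states that $\sum_j(F-\inf_{y_j}F)^2\le w$ implies $\mathbb P(F-\mathbb EF>x)\le e^{-x^2/(2w)}$. Applied to $\pm F$, it shows that a pointwise bound $\|\nabla F\|\le\beta$ gives

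$$\mathbb P(|F-\mathbb EF|>x)\le2e^{-x^2/(8\beta^2)}.\tag{A.8}$$

Finally, if $F_i$ does not depend on $y_i$, then

$$\mathbb E\Big(\sum_i\bar y_iF_i\Big)^2\le\sum_i\mathbb EF_i^2+\sum_{i\ne j}\mathbb E(\nabla_jF_i)^2.\tag{A.9}$$

This is the discrete Skorokhod inequality. To verify it, expand $F_i$ in $y_j$ and $F_j$ in $y_i$. The $(i,j)$ cross term equals $(1-q_i^2)(1-q_j^2)\mathbb E[\nabla_jF_i\,\nabla_iF_j]$, and $2|ab|\le a^2+b^2$ finishes the bound.

### A.3 A joint system for the fit and its radius derivative

Put $\omega(t)=\sigma'(\delta-t)/p$ and $\varphi(t)=\int_0^t(1-\omega)$, so that $\sigma(\delta-t)=s-pt+p\varphi(t)$. Let $\phi_i=y_i\varphi(y_it_i)$ when $y_i\ne0$, and $\phi_i=t_i$ when $y_i=0$. In both cases $r_i=sy_i-pt_i+p\phi_i$. Thus (A.1) is equivalent to

$$r=S(sy+p\phi),\qquad t=L(sy+p\phi).$$

Stack $z=(t,t')$ and $\Phi=(\phi,\phi')$ in $\mathbb R^{2m}$, and write $z_i,\Phi_i\in\mathbb R^2$ for their components at site $i$. The formula for $r$ and its derivative give

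$$U_1=p\langle(g,0),\Phi\rangle,\qquad V_1=\langle\mathbf g_V,\Phi\rangle,\quad \mathbf g_V=\big((1-2s)Sg,\ g\big).\tag{A.10}$$

The formula for $t$ and its derivative give

$$z=\mathbf Ay+\mathbf P\Phi,\quad \Phi_i=\Psi(y_i,z_i),\qquad \mathbf A=\begin{pmatrix}sL\\pBL\end{pmatrix},\quad \mathbf P=p\begin{pmatrix}L&0\\(1-2s)SL&L\end{pmatrix}.\tag{A.11}$$

Here $\Psi(0,z)=z$ and $\Psi(\pm1,z)=\pm Q(\pm z)$, where

$$Q(t,t')=\big(\varphi(t),\ \partial_\delta\varphi(t)+t'\,\partial_t\varphi(t)\big).$$

System (A.11) has only one solution. Its first block is (A.1). The difference $w$ of two solutions of its second block satisfies $w=-G\Gamma w$ for a nonnegative diagonal matrix $\Gamma$. Pairing with $\Gamma w$ gives $\Gamma w=0$, and hence $w=0$.

Each block of $\mathbf A$ and of $\mathbf P/p$ is $L$ times a function of $G$ of norm at most $5/4$. Their rows and columns therefore have norm at most $C\sqrt{v_0}$, and the diagonal entries of their blocks are $O(\eta)$. Also $\|\mathbf A\|\le Ck$ and $\|\mathbf P\|\le2$.

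**Truncation.** Each derivative of $\sigma$ is bounded in absolute value by a constant times $\sigma'$, and $|(\log\sigma')'|\le1$. Hence each mixed partial derivative of $\omega$ in $(\delta,t)$ is bounded by a constant times $\omega$, and

$$\omega(t)\le\min\{e^{|t|},1/p\}.\tag{A.12}$$

Thus the derivatives of $Q$ through order four are bounded on the unit ball, uniformly in $\delta$. Since $\omega(0)=1$ for every $\delta$, we have $Q(0)=0$ and $DQ(0)=0$.

Fix a smooth radial cutoff $\chi$ that equals one on the unit ball and vanishes outside the ball of radius two. Put $\widetilde Q(z)=\chi(z/\alpha)Q(z)$ and $\widetilde\Psi(y,z)=\chi(z/\alpha)\Psi(y,z)$. Then $\|D\widetilde Q\|\le C\alpha$. Fix an absolute $\alpha\le1/2$ for which $\|D\widetilde Q\|\le1/8$. The derivatives of $\widetilde Q$ through order four are now globally bounded by absolute constants.

Suppose $y$ has at most one zero. The map $z\mapsto\mathbf Ay+\mathbf P(\widetilde\Psi(y_i,z_i))_i$ has Lipschitz constant at most $1/4+C\sqrt{v_0}<1$, where the second term accounts for a deleted site. Denote its unique fixed point by $\tilde z(y)$, and put $\widetilde\Phi_i=\widetilde\Psi(y_i,\tilde z_i)$. The fixed point is odd in $y$. By uniqueness in (A.11),

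$$\max_i|\tilde z_i(y)|\le\alpha\quad\Longrightarrow\quad \tilde z(y)=z(y)\ \text{ and }\ \widetilde\Phi(y)=\Phi(y).\tag{A.13}$$

### A.4 Sensitivity of the truncated system

Fix a sign vector $y$ and one of the operators $\nabla,\nabla^\circ$. Apply it to $\tilde z$ and $\widetilde\Phi$, obtaining $2m\times m$ matrices $J$ and $M$. Their entries $J_{ij},M_{ij}\in\mathbb R^2$ record the effect of label $j$ at site $i$. Let $\Lambda$ act at site $i$ by the $2\times2$ matrix $\Lambda_i=D\widetilde Q(y_i\tilde z_i)$.

**Lemma A.2 (Deterministic bounds).** *We have $J=\mathbf A+\mathbf PM$ and $M=W+\Lambda J+\mathcal R$, where $W_{ij}=0$ for $i\ne j$, $|W_{jj}|\le C$, and*

$$|W_{jj}|\le\begin{cases}C(|\tilde z_j|^2+v_0)&\text{for flips},\\ C(|\tilde z_j|+\sqrt{v_0})&\text{for deletions}.\end{cases}$$

*Every row and column of $J$ has norm at most $C\sqrt{v_0}$. Moreover,*

$$\|M\|\le Ck,\qquad \|\mathcal R\|\le Cv_0,\qquad |J_{jj}|\le C\eta.$$

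*Proof.* The first identity follows from the fixed-point equation. Let $y^{(j)}$ be the changed label vector and put $z^{(j)}=\tilde z(y^{(j)})$. Define

$$W_{jj}=\frac{\widetilde\Psi(y_j,z_j^{(j)})-\widetilde\Psi(y_j^{(j)},z_j^{(j)})}{y_j-y_j^{(j)}}.$$

Its norm is at most $C\min\{1,|z_j^{(j)}|^2\}$ for a flip and at most $C\min\{1,|z_j^{(j)}|\}$ for a deletion. The remaining part of $M$ is

$$(M-W)_{ij}=\frac{\widetilde\Psi(y_i,\tilde z_i)-\widetilde\Psi(y_i,z_i^{(j)})}{y_j-y_j^{(j)}}.$$

It has norm at most $|J_{ij}|/8$. By Taylor's theorem it equals $\Lambda_iJ_{ij}+\mathcal R_{ij}$, with $|\mathcal R_{ij}|\le C|J_{ij}|^2$.

*Columns.* The identity $J=\mathbf A+\mathbf PW+\mathbf P(M-W)$ gives $\|J_{\cdot j}\|\le C\sqrt{v_0}+\|J_{\cdot j}\|/4$. This proves the column bound, and with it the stated bounds on $W_{jj}$. At site $j$, the same identity gives

$$|J_{jj}|\le C\eta+Cp\sqrt{v_0}\,\|J_{\cdot j}\|\le C\eta+Cpk\eta\le C\eta.$$

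*Rows.* Let $\beta=\max_i(\sum_j|J_{ij}|^2)^{1/2}$. The identity for $J$ gives $\beta\le C\sqrt{v_0}(1+p\|M\|)$. The row sums of $(|\mathcal R_{ij}|)$ are at most $C\beta^2$, and its column sums are at most $Cv_0$. Schur's test therefore gives

$$\|\mathcal R\|\le C\beta\sqrt{v_0}\le Cv_0(1+p\|M\|).$$

Consequently

$$\|M\|\le C+\tfrac18(Ck+2\|M\|)+Cv_0(1+\|M\|).$$

For small $c_0$ this yields $\|M\|\le Ck$. Then $p\|M\|\le C$, and the bounds on $\beta$ and $\mathcal R$ follow. □

Apply the row bound for flips, (A.7), and (A.8) to each coordinate of $\tilde z$. Its mean is $O(\sqrt v)$, which is much smaller than $\alpha$ for small $c_0$. We obtain

$$\|\tilde z_i\|_{L^4}\le C\sqrt v,\qquad \mathbb P\Big(\max_i|\tilde z_i|>\alpha/2\Big)\le4me^{-c/v_0}.\tag{A.14}$$

Also $\mathbb E_i[y_i\tilde z_i]=q_i\mathbb E_i\tilde z_i+(1-q_i^2)\nabla_i\tilde z_i$. The diagonal bound and (H2) give

$$\|\mathbb E_i[y_i\tilde z_i]\|_{L^2}\le C(\epsilon\sqrt v+\eta)\le Cv/k.\tag{A.15}$$

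Let $\Pi=L(I+L)^{-1}$, acting separately on the two halves of a vector in $\mathbb R^{2m}$. It satisfies $\|\Pi\|\le1$ and $(\Pi^2)_{ii}\le G_{ii}\le\eta$.

**Lemma A.3 (Cancellation of curvature fluctuations).** *We have $\|\mathbb E\Lambda\|\le Cv$. For every deterministic $\mathbf g\in\mathbb R^{2m}$,*

$$\|\Pi\Lambda^\top\mathbf g\|_{L^2}\le Cv\|\mathbf g\|.$$

*Proof.* Let $\zeta$ be one of the four entries of $D\widetilde Q$, and put $\zeta_i=\zeta(y_i\tilde z_i)$. For the second claim it suffices to bound $\Pi(w_i\zeta_i)_i$ for deterministic $w\in\mathbb R^m$. Write

$$\zeta_i=\mathbb E_i\zeta_i+\bar y_i\nabla_i\zeta_i.$$

Since $\zeta(0)=0$, the variable $\zeta_i$ is a linear function of $y_i\tilde z_i$ plus $O(|\tilde z_i|^2)$. Equations (A.14)–(A.15) give $\|\mathbb E_i\zeta_i\|_{L^2}\le Cv$. This bounds the contribution of the first part and proves $\|\mathbb E\Lambda\|\le Cv$.

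For the second part, $\mathbb E(\nabla_i\zeta_i)^2\le\frac43\mathbb E\zeta_i^2\le Cv$. For $j\ne i$ we have $|\nabla_j\zeta_i|\le C|\nabla_j\tilde z_i|$. The flip differences commute, so

$$\sum_{j\ne i}\mathbb E(\nabla_j\nabla_i\zeta_i)^2\le\frac43\sum_{j\ne i}\mathbb E(\nabla_j\zeta_i)^2\le Cv_0.$$

Apply (A.9) with $F_i=\Pi_{li}w_i\nabla_i\zeta_i$ and sum over $l$:

$$\mathbb E\big\|\Pi(w_i\bar y_i\nabla_i\zeta_i)_i\big\|^2\le Cv\sum_i(\Pi^2)_{ii}w_i^2\le Cv\eta\|w\|^2\le Cv^2\|w\|^2.\qquad\square$$

### A.5 Proof of the sensitivity estimate

*Bounds for the truncated system.* Lemma A.2 gives

$$M=(I-\Lambda\mathbf P)^{-1}(W+\mathcal R+\Lambda\mathbf A),\qquad \|\Lambda\mathbf P\|\le1/4.$$

For deterministic $\mathbf g$, put $\mathbf d=(I-\mathbf P^\top\Lambda^\top)^{-1}\mathbf P^\top\Lambda^\top\mathbf g$. Then

$$M^\top\mathbf g=\mathbf A^\top\Lambda^\top\mathbf g+(W+\mathcal R)^\top\mathbf g+(W+\mathcal R+\Lambda\mathbf A)^\top\mathbf d.\tag{A.16}$$

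The form of the blocks of $\mathbf A$ and $\mathbf P$ implies, for every $\mathbf w$,

$$\|(I+L)^{-1}\mathbf A^\top\mathbf w\|\le C\|\Pi\mathbf w\|,\qquad \|\mathbf P^\top\mathbf w\|\le Cpk\|\Pi\mathbf w\|.$$

Lemma A.3 therefore gives $\|\mathbf d\|_{L^2}\le Cpkv\|\mathbf g\|$. We now bound the three terms of (A.16) in $L^2$.

- The first is at most $Ckv\|\mathbf g\|$, and at most $Cv\|\mathbf g\|$ after multiplication by $(I+L)^{-1}$.
- By Lemma A.2 and (A.14), the second is at most $Cv\|\mathbf g\|$ for flips and $C\sqrt v\|\mathbf g\|$ for deletions.
- The third is at most $Cpk^2v\|\mathbf g\|$, and at most $Cpkv\|\mathbf g\|$ after multiplication by $(I+L)^{-1}$.

*Removing the cutoff.* Let $M_*$ be the difference matrix of the untruncated $\Phi$. On the event $\max_i|\tilde z_i|\le\alpha/2$, the column bound gives $|\tilde z_i(y^{(j)})|\le\alpha$ for all $i,j$. On this event, (A.13) gives $M_*=M$.

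Off this event we use a crude bound. By (A.2) and $|G_{ij}|\le\eta\le1$, we always have $|z_i|\le2m$. Equation (A.12) and the derivative bounds preceding it give

$$\|M_*\|\le Cm^2\Omega,\qquad \Omega=\min\{1/p,\ e^{t_*}\},$$

where $t_*$ is the largest $|t_i|$ over all sites and over the label vectors $y,y^{(1)},\dots,y^{(m)}$. If $e^\delta\le k^2$, then $\Omega\le4m^2$.

Otherwise $m\eta\le k$. Put $\xi(y)=(\eta\,y^\top Gy)^{1/2}$. The inequality $x\sigma(\delta-x)\le sx$ gives $r^\top Gr\le s\,y^\top Gr$, and hence $r^\top Gr\le y^\top Gy$. It follows that

$$|t_i|\le(G_{ii}\,r^\top Gr)^{1/2}\le\xi(y).$$

The function $\xi$ is a seminorm that is at most $\eta$ on each coordinate vector. Thus $t_*\le\xi(y)+2$ and $\|\nabla\xi\|^2\le m\eta^2\le v_0$. Since $\operatorname{tr}G\le k$, also $\mathbb E\xi^2\le k\eta(1+m\epsilon^2)\le v$. By (A.8), $\|\Omega\|_{L^4}\le C$.

In either case, Hölder's inequality, (A.14), and $v_0\log(em)\le c_0$ give

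$$\big(\mathbb E\|M_*-M\|^2\big)^{1/2}\le Cm^4\big(4me^{-c/v_0}\big)^{1/4}\le Cv_0.$$

So (A.16) also describes $M_*^\top\mathbf g$, up to an additional $L^2$ error $Cv_0\|\mathbf g\|$. Substituting the two vectors in (A.10), and using (A.3), proves Proposition A.1. □

The same bounds identify the leading term, which we need in Appendix C:

$$\big\|\mathbb E\nabla V_1-\mathbf A^\top(\mathbb E\Lambda)^\top\mathbf g_V\big\|\le C(1+pk^2)\,v\,\|g\|.\tag{A.17}$$

## B Finite-sample signal and noise response

### B.1 Linearization and matching

Condition on the inputs $X=(X_1,\dots,X_n)$ and take

$$m=n,\qquad \eta=\frac1{n\tau},\qquad G_{ij}=\eta K(X_i,X_j),\qquad k=\kappa_\delta,\qquad v=v_\delta.$$

Condition (3) implies (H1)–(H2) for every input sample. Indeed, $k\le1/\tau\le n$ and $\|L\|\le\min\{1/p,1/\tau\}\le4k$. Either $k=e^\delta$ or $k=m\eta$. Finally, $v=v_0(1+n\epsilon^2)$ and $k^2\epsilon^2\le k\epsilon^2/\tau\le v$.

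Stationarity in (1) gives $\hat f_{n,\delta}=\eta\sum_ir_iK_{X_i}$, where $r$ solves (A.1) at $y=Y$. For $u\in\mathcal H$, put $h_i=u(X_i)$. Evaluation at the inputs sends $T_nu$ to $\tau Gh$, and so sends $H_n^{-1}u$ to $g/\tau$. Therefore

$$\begin{gathered}\langle\hat f_{n,\delta},u\rangle=\eta U,\qquad \langle\widetilde f_{n,\delta},u\rangle=\eta U_0,\\ \langle u,C_{n,\delta}u\rangle=n\eta^2s^2\|g\|^2,\qquad \partial_\delta\langle u,C_{n,\delta}u\rangle=2n\eta^2ps\,\langle g,Bg\rangle.\end{gathered}\tag{B.1}$$

The last expression has positive expectation exactly when $u\notin\ker T$. All variables and their radius derivatives are bounded at fixed $n$ and $\tau$, by (A.2), so derivatives pass under expectations.

*Proof of (4).* The two errors are $\eta U_1$ and $\eta pV_1$, and both are odd in the labels. By (A.3)–(A.4), their gradients have $L^2$ norm at most $C\eta v\|g\|$. By (A.7), their conditional second moments are at most $C\eta^2v^2(1+n\epsilon^2)\|g\|^2$. Use (B.1) and $s\ge1/2$, and average over the inputs. □

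*Proof of Corollary 3.* The ordinary fit with ridge $\tau/(4p)$ solves (A.1) at radius zero with matrix $4pG$. This system satisfies (H1)–(H2) with $k=1$ and the same $\eta$ and $v$. Its matrix $S$ is again $(I+pG)^{-1}$. Denoting its nonlinear part by $U_1^{\rm ctl}$, we have

$$\langle\hat f^{\rm ctl}_{n,\delta},u\rangle=\frac s{2p}\cdot4p\eta\,\Big(\tfrac12\langle g,Y\rangle+U_1^{\rm ctl}\Big)=\eta\big(U_0+2sU_1^{\rm ctl}\big).$$

The difference of the two fits in direction $u$ is $\eta(U_1-2sU_1^{\rm ctl})$. The preceding argument bounds both terms. □

### B.2 Population modes

We prove (5) and evaluate $\bar C_{n,\delta}$ in a mode. Let $u=u_\mu$, and define a probability measure $\rho$ on $(0,1]$ by

$$\int F\,d\rho=\frac{\mathbb E\langle u,T_nF(T_n)u\rangle}\mu=\frac{\mathbb E\langle h,F(\tau G)h\rangle}{n\mu}.$$

The vector $T_nu$ is an average of $n$ independent copies of $u(X)K_X$. It has mean $\mu u$, and $\mathbb E\,u(X)^2=\mu$. Hence $\beta:=\mathbb E\|T_nu-\mu u\|^2/\mu\le1/n$, and

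$$\int(x-\mu)\,d\rho=\beta,\qquad \int\frac{(x-\mu)^2}x\,d\rho\le\beta.$$

Put $d(x)=(x-\mu)/(\tau+px)$. On $(0,1]$ we have $x/(\tau+px)^2\le4k/\tau$, and

$$(\tau+p\mu)\,d(x)=(x-\mu)-\frac{p(x-\mu)^2}{\tau+px}.$$

Both terms on the right have integrals in $[0,\beta]$. Thus

$$\Big|\int d\,d\rho\Big|\le\eta,\qquad \int d^2\,d\rho\le4k\eta.$$

As functions of $\tau G$, the matrices $S$ and $B$ are given by $S(x)=\tau/(\tau+px)$ and $B(x)=(\tau+s^2x)/(\tau+px)$. Direct calculation shows that

$$\frac{S(x)}{S(\mu)}=1-p\,d(x),\qquad \frac{B(x)}{B(\mu)}=1+\frac{\tau(s^2-p)}{\tau+s^2\mu}\,d(x).$$

Both coefficients of $d(x)$ have absolute value at most one. Consequently

$$\int F\,d\rho=(1+O(v))\,F(\mu)\qquad\text{for }F\in\{S,\ S^2,\ BS,\ B^2\}.\tag{B.2}$$

By (A.6), $\mathcal A_{n,\delta}(u)=\eta\,\mathbb E\langle h,\nabla U\rangle$ and $\partial_\delta\mathcal A_{n,\delta}(u)=\eta p\,\mathbb E\langle h,\nabla V\rangle$. By (B.2), the linear parts contribute

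$$\frac{\mu s}\tau\int S\,d\rho=(1+O(v))A_\delta(\mu),\qquad \frac{\mu p}\tau\int BS\,d\rho=(1+O(v))\,\partial_\delta A_\delta(\mu).$$

By (A.3)–(A.4), the nonlinear parts contribute at most $C\eta v\,\mathbb E[\|h\|\|Sh\|]$ and $C\eta pv\,\mathbb E[\|Bh\|\|Sh\|]$. Cauchy–Schwarz and (B.2) bound these by $CvA_\delta(\mu)$ and $Cv\,\partial_\delta A_\delta(\mu)$. This proves (5). Taking $c_0$ small enough that $Cv<1$ completes Theorem 1. □

Equations (B.1)–(B.2) also give $\langle u_\mu,\bar C_{n,\delta}u_\mu\rangle=(1+O(v))A_\delta(\mu)^2/\mu$. Thus (8) will follow from (6).

### B.3 Covariance and its radius derivative

*Proof of Theorem 2.* We have

$$\langle u,\Sigma_{n,\delta}u\rangle=n\eta^2\operatorname{Var}U,\qquad \partial_\delta\langle u,\Sigma_{n,\delta}u\rangle=2n\eta^2p\operatorname{Cov}(U,V).\tag{B.3}$$

With $\bar U=\mathbb E[U\mid X]$ and $\bar V=\mathbb E[V\mid X]$,

$$\operatorname{Cov}(U,V)=\mathbb E\operatorname{Cov}(U,V\mid X)+\operatorname{Cov}(\bar U,\bar V).\tag{B.4}$$

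*Label fluctuations.* Condition on $X$ and put $\Theta=\operatorname{diag}(1-q_i^2)$. By (A.6),

$$\operatorname{Cov}(U,V\mid X)=s\langle\Theta g,Bg\rangle+s\langle\Theta g,\mathbb E[\nabla V_1\mid X]\rangle+\operatorname{Cov}(U_1,V\mid X).\tag{B.5}$$

The first term differs from $s\langle g,Bg\rangle$ by at most $\epsilon^2\|g\|\|Bg\|$. By (A.4), the second is at most

$$Cv\|g\|\,\|(I+L)\Theta g\|\le Cv\|g\|\big(\|Bg\|+k\epsilon^2\|g\|\big)$$

in absolute value. By (A.4) and the variance bound in (A.6),

$$|\operatorname{Cov}(U_1,V\mid X)|\le Cpkv\|g\|\big(\|Bg\|+kv\|g\|\big).\tag{B.6}$$

Now use $\|g\|^2\le\langle g,Bg\rangle$, $\|Bg\|^2\le5k\langle g,Bg\rangle$, $k\epsilon^2\le v$, and $pk\le1$. With $\theta=\sqrt k\,v$, these give

$$\big|\operatorname{Cov}(U,V\mid X)-s\langle g,Bg\rangle\big|\le C(\theta+\theta^2)\langle g,Bg\rangle.\tag{B.7}$$

*Input fluctuations.* Let $\bar U_j=\mathbb E[U(Y^{\,j\to0})\mid X]$, and define $\bar V_j$ in the same way. Deletion sets $r_j=0$, so these quantities do not depend on $X_j$. We have

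$$\bar U-\bar U_j=sq_jg_j+\mathbb E[Y_j\nabla_j^\circ U_1\mid X],\qquad \bar V-\bar V_j=q_j(Bg)_j+\mathbb E[Y_j\nabla_j^\circ V_1\mid X].$$

By (A.5) and $k\epsilon\le\sqrt v$,

$$\begin{aligned}\Big(\sum_j(\bar U-\bar U_j)^2\Big)^{1/2}&\le C(\epsilon+p\sqrt v+pkv)\|g\|,\\ \Big(\sum_j(\bar V-\bar V_j)^2\Big)^{1/2}&\le C(\sqrt v+kv)\|g\|.\end{aligned}\tag{B.8}$$

The first right-hand side is at most $Ck^{-1}(\sqrt v+kv)\|g\|$. The Efron–Stein inequality, applied to the inputs, gives

$$\operatorname{Var}\bar U\le Cv\,\mathbb E\|g\|^2,\qquad |\operatorname{Cov}(\bar U,\bar V)|\le C(v+kv^2)\,\mathbb E\|g\|^2.$$

The second bound, together with (B.1), (B.3), (B.4), and (B.7), proves (7).

For (6), note that $\operatorname{Var}(U_0\mid X)=s^2\langle g,\Theta g\rangle$ and $\operatorname{Var}(U_1\mid X)\le Cv^2\|g\|^2$. Hence $\operatorname{Var}(U\mid X)=(1+O(v))s^2\|g\|^2$. Averaging and adding $\operatorname{Var}\bar U$ proves (6).

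*Monotonicity.* Choose $c_1$ so that $C(c_1+c_1^2)\le1/2$ in (7). The hypotheses at $D$ imply the same hypotheses at every smaller radius. The derivative is then positive throughout $[0,D]$ for $u\notin\ker T$.

Finally, (9) says that $\theta_\infty\le c_1$. It implies $v_\infty\le c_1$ and

$$n\tau^2\ge c_1^{-4/5}n^{1/5}\ge\tfrac15c_1^{-4/5}\log(en).$$

After decreasing $c_1$ if necessary, (3) therefore holds at every radius. □

## C Failure of covariance order and sharp thresholds

### C.1 A two-group construction

**Proposition C.1 (A direction of decreasing variance).** *Consider a sequence of parameters $(n,\tau,\epsilon,\delta,k)$ such that*

$$k\to\infty,\quad k\tau\to0,\quad ke^{-\delta}\to0,\quad e^\delta\le k^2,\quad \frac{k^{3/2}}\tau\Big(\frac1n+\epsilon^2\Big)=24.$$

*Assume either that $\epsilon=0$ throughout, or that $\epsilon>0$ throughout and $k\log(en)/(n\tau)\to0$. Then, far enough along the sequence, there are a normalized kernel on a finite set, a law with $\|q\|_\infty\le\epsilon$, and a direction $u$ with $\partial_\delta\langle u,\Sigma_{n,\delta}u\rangle<0$.*

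*Proof.* Put $\eta=1/(n\tau)$, $v_0=k\eta$, and $v=v_0(1+n\epsilon^2)=24/\sqrt k$. Then $pk\to0$, and eventually $k^2\epsilon^2\le v$.

*Step 1: the model.* Let $\pi_1=k\tau$. Let $\pi_2=4\pi_1$ if $\epsilon=0$, and $\pi_2=1/2$ otherwise. Put

$$\psi=\sqrt{\pi_1/\pi_2},\qquad N=n\pi_1=k/\eta=k^2/v_0.$$

Eventually $\psi\le1/2$ and $\pi_1+\pi_2<1$. Using orthonormal vectors $\mathsf e_0,\dots,\mathsf e_{R+1}$, define three types of inputs.

| Type | Features | Total probability | Label mean |
|---|---|---|---|
| 1 | $\mathsf e_0$ | $\pi_1$ | $0$ |
| 2 | $\psi\mathsf e_0+\sqrt{1-\psi^2}\,\mathsf e_l$, uniformly over $1\le l\le R$ | $\pi_2$ | $\epsilon$ |
| 3 | $\mathsf e_{R+1}$ | $1-\pi_1-\pi_2$ | $0$ |

The features have unit norm and are linearly independent, so every function on this set belongs to the RKHS. Let $a$ and $b$ take the values $N^{-1/2}(1,\psi,0)$ and $N^{-1/2}(1,-\psi,0)$ on the three types, and set

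$$u=b-a/\sqrt k.$$

By (B.3), we must show that $\operatorname{Cov}(U,V)<0$.

Type 3 decouples in (A.1) and contributes nothing to $U$ or $V$. We keep only the $m$ observations of types 1 and 2, and write $a,b,h\in\mathbb R^m$ for the values of $a,b,u$ on them. By (A.2), with or without a deletion,

$$|U|+|V|\le Ck^2m.\tag{C.1}$$

Two type-2 observations coincide with probability at most $n^2/R$, and (C.1) does not depend on $R$. As $R\to\infty$ with the other parameters fixed, the covariance therefore converges to its value in the model where each type-2 observation has its own vector $\mathsf e_l$. It suffices to prove strict negativity in that model and then choose $R$ large. The design is now the iid sequence of types, and

$$G=k\,aa^\top+G_0,\qquad G_0\text{ diagonal},\quad 0\preceq G_0\preceq\eta I.$$

*Step 2: input fluctuations are negligible.* Let $n_l$ count the observations of type $l$, and put $\nu_l=n_l/(n\pi_l)$. Then

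$$\|a\|^2=\|b\|^2=\nu_1+\nu_2,\qquad \langle a,b\rangle=\nu_1-\nu_2.$$

Call a design regular if $|\nu_l-1|\le1/k$ for $l=1,2$. By the multiplicative Chernoff bound, irregular designs have probability at most $4e^{-N/(3k^2)}=4e^{-1/(3v_0)}$.

Let $\bar m=\mathbb Em\ge N\ge k$. We have $v_0\log\bar m\to0$. For $\epsilon>0$ this follows from the assumption on $\log(en)$. For $\epsilon=0$ it follows from $v_0=24/\sqrt k$ and $\bar m=5k^{5/2}/24$. The binomial variable $m$ satisfies $\mathbb Em^j=O(\bar m^j)$ for each fixed $j$. By (C.1) and Cauchy–Schwarz, irregular designs therefore contribute $o(1/k)$ to $\mathbb E\operatorname{Cov}(U,V\mid X)$ and to the expectations of the two sums of squares in (B.8).

On regular designs, eventually $\|G\|\le4k$ and $k\le m\le2\bar m$. Thus (H1)–(H2) hold, and so do (B.5), (B.6), and (B.8), with $\|g\|=O(1)$. Since $\epsilon+p\sqrt v+pkv=o(k^{-1/2})$ and $kv=O(\sqrt k)$, Efron–Stein gives

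$$\operatorname{Var}\bar U=o(1/k),\qquad \operatorname{Var}\bar V=O(k).$$

Hence $\operatorname{Cov}(\bar U,\bar V)=o(1)$. By (B.4), it remains to bound the conditional covariance on regular designs. From now on expectations are conditional, and all error terms are uniform over these designs and over sites.

*Step 3: reduction to one cross term.* In Euclidean norm,

$$Gb=O(1),\qquad Ga=2ka+O(1),\qquad Gh=O(\sqrt k).$$

Also $\|h\|^2\to2$ and $\langle h,Gh\rangle=k\langle a,h\rangle^2+o(1)\to4$. Since $s\to1$, $p\|G\|\to0$, and $k\epsilon^2\to0$, the first term in (B.5) satisfies

$$s\langle\Theta g,Bg\rangle=(1+o(1))\langle h,(I+G)h\rangle+o(1)=6+o(1).$$

By (B.6), the third term is $O(pk\cdot v\sqrt k)=o(1)$.

For the second term, $\|g-h\|\le p\|Gh\|=o(k^{-1/2})$, $1-s=o(1/k)$, and $\epsilon^2\le v/k^2$. Thus $s\Theta g=h+o(k^{-1/2})$. By (A.4), $\|\mathbb E\nabla V_1\|=O(\sqrt k)$ and

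$$|\langle b,\mathbb E\nabla V_1\rangle|\le Cv\|(I+L)b\|=o(1).$$

Consequently

$$\operatorname{Cov}(U,V\mid X)=6-k^{-1/2}\langle a,\mathbb E\nabla V_1\rangle+o(1).\tag{C.2}$$

*Step 4: evaluation of the cross term.* Apply (A.17). Its error contributes $O(k^{-1/2}(1+pk^2)v)=o(1)$ to (C.2). In Euclidean norm,

$$\mathbf g_V=(-b,b)+o(1),\qquad \mathbf Aa=k\big[(2a,0)+o(1)\big].$$

Since $\|\mathbb E\Lambda\|\le Cv$ and $\sqrt k\,v=24$,

$$k^{-1/2}\langle a,\mathbb E\nabla V_1\rangle=2\sqrt k\sum_ia_ib_i\,\mathbb E\,\zeta(y_i\tilde z_i)+o(1),\tag{C.3}$$

where $\zeta=(-1,1)\,D\widetilde Q\,(1,0)^\top$. Near the origin,

$$\zeta(t,t')=\omega(t)-1-\partial_\delta\omega(t)-t'\,\partial_t\omega(t),\qquad \omega(t)=e^t\Big(\frac{1+e^{-\delta}}{1+e^{t-\delta}}\Big)^2.$$

As $\delta\to\infty$, the quadratic Taylor term of $\zeta$ tends to $t^2/2-tt'$. At the point $y_i\tilde z_i$, its linear term has expectation $O(v/k)$ by (A.15). Its Taylor remainder has expectation $O(v^{3/2})$ by (A.14). Writing $\tilde z_i=(\tilde z_{i1},\tilde z_{i2})$, we obtain

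$$\mathbb E\,\zeta(y_i\tilde z_i)=\tfrac12\mathbb E\tilde z_{i1}^2-\mathbb E[\tilde z_{i1}\tilde z_{i2}]+o(v).\tag{C.4}$$

To evaluate these moments, use $\nabla\tilde z=\mathbf A+\mathbf PM$. The rows of $\mathbf PM$ have norm at most $Cp\sqrt{v_0}\|M\|=o(\sqrt{v_0})$. The rows of $G$ have norm at most $2\sqrt{v_0}$, while $\|sS-I\|\to0$, $\|pB\|\to0$, and $\eta=o(\sqrt{v_0})$. Hence the two rows of $\mathbf A$ at site $i$ equal $ka_ia^\top$ and $0$, up to errors of norm $o(\sqrt{v_0})$.

The odd function $\tilde z_i-(ka_i\langle a,y\rangle,0)$ therefore has gradient $o(\sqrt{v_0})$ at every sign vector. By (A.7), its $L^2$ norm is $o(\sqrt v)$. Substituting in (C.3)–(C.4) gives

$$k^{-1/2}\langle a,\mathbb E\nabla V_1\rangle=\sqrt k\,\Big(k^2\sum_ia_i^3b_i\Big)\,\mathbb E\langle a,y\rangle^2+o(1).$$

Both factors can be computed directly:

$$k^2\sum_ia_i^3b_i=\frac{k^2}N(\nu_1-\nu_2\psi^2)\ge\big(\tfrac34-o(1)\big)v_0,$$

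$$\mathbb E\langle a,y\rangle^2=2+o(1)+\nu_2^2\,n\pi_2\epsilon^2\ge\big(\tfrac12-o(1)\big)(1+n\epsilon^2).$$

The cross term is thus at least $\frac38\sqrt k\,v-o(1)=9-o(1)$. By (C.2) and Step 2, $\operatorname{Cov}(U,V)\le-3+o(1)$. □

### C.2 Proofs of the threshold statements

*Proof of Theorem 4.* Suppose no constant works. Then there is a sequence of parameters with $\kappa_D,n\tau,\theta_D\to\infty$, satisfying the extra condition whenever $\epsilon>0$, for which no counterexample exists. After passing to a subsequence, one of two cases holds.

In the first case, $\kappa_D^{3/2}/(n\tau)\to\infty$. Use balanced labels and put $k=(24n\tau)^{2/3}$. Then $k\to\infty$ and $k/\kappa_D\to0$.

In the second case, $\kappa_D^{3/2}/(n\tau)$ is bounded. Then $\epsilon^2\kappa_D^{3/2}/\tau\to\infty$, so eventually $\epsilon>0$. Choose $k$ with $k/\kappa_D\to0$ so slowly that $k\to\infty$ and $\epsilon^2k^{3/2}/\tau\to\infty$. Since $k^{3/2}/(n\tau)\to0$, there is eventually a signal level $\epsilon'\in(0,\epsilon]$ with

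$$k^{3/2}(n^{-1}+\epsilon'^2)/\tau=24.$$

Moreover, $k\log(en)/(n\tau)\le k/\kappa_D\to0$.

In both cases, set $e^\delta=\min\{k^2,\sqrt{k\kappa_D}\}$. Eventually $0<\delta<D$. Also $ke^{-\delta}\to0$ and $k\tau\le k/\kappa_D\to0$. Proposition C.1 then supplies a counterexample, which is a contradiction. □

*Proof of Corollary 5.* Write $\kappa=\kappa_D$.

For the upper bound on $n_*$, let $n_0=C'\kappa\log(e/\tau)/\tau$ with $C'\ge1$. Since $\kappa\le1/\tau$, we have $\log(en_0)\le(3+\log C')\log(e/\tau)$. The function $n/\log(en)$ is increasing for $n\ge1$. For a large enough absolute $C'$, the second condition in (3) therefore holds for all $n\ge n_0$. With $\epsilon=0$, the remaining conditions of Theorem 2 hold when $n\ge C\kappa^{3/2}/\tau$.

For the lower bound, take $n=\lfloor\kappa^{3/2}/(C_1\tau)\rfloor$ and $\epsilon=0$. Then $\theta_D\ge C_1$, and $n\tau\ge C_1$ once $\kappa$ is large. By Theorem 4, $(n,0)$ is not ordered.

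If $\epsilon^2\le c\,\tau\kappa^{-3/2}$, Theorem 2 applies for all large $n$. If $\epsilon^2\ge C_1\tau\kappa^{-3/2}$, Theorem 4 applies for all large $n$. These give the two bounds on $\epsilon_*$. The final assertions follow by setting $\kappa_\infty=1/\tau$. □
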